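\documentclass[a4paper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand\code{{\cal C}}
\newcommand\cb{{\boldsymbol c}}
\newcommand\Rcr{R_{\rm cr}}
\newcommand\Ecr{E_{\rm cr}}
\newcommand\Rlp{R_{\rm LP}}
\newcommand\dmin{d_{\min}}
\newcommand\E{\mathbb{E}}

\begin{document}

\title{On the Exact Error Probability and Decoder Ties of the Binary Symmetric Channel on an Interval Below the Critical Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum a posteriori (MAP) decoding of block codes over the binary symmetric channel (BSC) with crossover probability $0<p<1/2$ is studied. It is shown that, under any prior, the union bound is exact up to a factor $1+o(1)$ whenever the exponent of the maximal error probability, with ties counted as errors, exceeds the channel reliability at the critical rate. This threshold cannot be lowered. For equiprobable codewords and every rate strictly between an explicit linear programming rate and the critical rate, the smallest error probability over all codes is then determined up to a factor $1+o(1)$: it is that of random coding. The interval of rates is non-empty for every $p$. On this interval, the ratio of the probability of decoder ties to the probability of tie-free errors tends to $\sqrt{(1-p)/p}-1$ for every asymptotically optimal sequence of codes.
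\end{abstract}

\section{Introduction}

Let a codeword be drawn from a binary code $\code_n\subseteq\{0,1\}^n$ and sent over the memoryless binary symmetric channel (BSC) with crossover probability $0<p<1/2$. Write $a_n$ for the error probability of the maximum a posteriori (MAP) decoder. Write $b_n$ for the probability that some codeword has a strictly larger posterior than the one sent, and $\delta_n$ for the probability that the sent codeword shares the largest posterior with another. Chang, Chen and Alajaji proved the following, extending a result for uniform priors in \cite{CCAH}.

\begin{theorem}[\cite{CCA}]\label{old}
For every code and every prior, $b_n\le a_n\le(1+2qn)\,b_n$, where $q\triangleq(1-p)/p$.
\end{theorem}

Ties therefore have no effect on the error exponent. It is asked in \cite[Remark~1]{CCA} how far this bound can be sharpened for sufficiently good codes. For the best codes, an exact answer requires knowing the error probability itself up to a factor $1+o(1)$.

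Such precision is available for the average over a random ensemble \cite{Elias,Dob,Gal73,Honda}. Much less is known about the best code. Above the critical rate $\Rcr$, the sphere-packing bound is within a constant factor of the random coding bound \cite{Elias}. Below $\Rcr$ the two differ exponentially, and converse bounds rest on the distance distribution. They combine the linear programming method \cite{Del,MRRW} with estimates of the overlap between pairwise error events \cite{Lit,CM,BM,Bur}. In this way Barg and McGregor \cite{BM} showed that the random coding \emph{exponent} is optimal on an interval below $\Rcr$ when $p$ exceeds about $0.046$, and Burnashev \cite{Bur} enlarged the region where this holds. These results leave a factor $e^{o(n)}$ undetermined, so they cannot detect the contribution of ties.

In this paper, we first show that the overlap between pairwise error events is negligible for every sufficiently good code. Here a code, with an arbitrary prior, is sufficiently good if the exponent of its maximal error probability exceeds the reliability at the critical rate. For such a code, sums over pairs of codewords give $a_n$, $b_n$ and $\delta_n$ to within $o(a_n)$. We then minimize these sums for equiprobable codewords. For every $p$, and for all rates in a non-empty interval $(\Rlp,\Rcr)$, the smallest error probability of a code of size $M$ turns out to be
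\[
(1+o(1))\,\frac{1+z}{\sqrt{8\pi z(1-z)\,n}}\;M\Big(\frac{1+z}2\Big)^n,\qquad z\triangleq2\sqrt{p(1-p)},
\]
and every code attaining it has $a_n/b_n\to(1+\sqrt q)/2$. We are not aware of an earlier converse that identifies even the power of $n$ at a positive rate below $\Rcr$.

The new step is an entropy argument showing that the union bound cannot be carried by channel outputs at which many codewords compete. It uses no information on the distance distribution. Outputs with only a few competitors are handled by the Margulis--Russo formula, which was applied to decoding in \cite{TZ}. The sums over pairs are bounded by the quadrature and interpolation method of \cite{Lev,CK,BDHSS}; exponential bounds for sums of this kind go back to \cite{AB,Lit}. Our addition there is a proof that the method loses only a factor $1+o(1)$.

Section~\ref{Main} states the results and outlines the argument. The proofs occupy Sections~\ref{P1} and~\ref{P2} and two appendices. Section~\ref{Con} lists what remains open.

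Throughout, $[M]\triangleq\{1,\ldots,M\}$, $d(\cdot,\cdot)$ is the Hamming distance, and $h(\cdot)$ and $D(\cdot\|\cdot)$ are the binary entropy and divergence in nats. A channel output is written $y$, and $\sum_y$ runs over $\{0,1\}^n$. We write $x_n\sim x_n'$ if $x_n/x_n'\to1$.

\section{Main Results}\label{Main}

Fix $0<p<1/2$, let $q$ and $z$ be as above, and set
\begin{equation}\label{par}
\omega\triangleq\frac z{1+z},\qquad \tau\triangleq\frac1{1+\sqrt q},\qquad \Rcr\triangleq\ln2-h(\tau),\qquad \Ecr\triangleq D(\tau\|p).
\end{equation}
Thus $\Ecr$ is the value of the reliability function at the critical rate $\Rcr$ \cite{Gal}. Direct substitution gives
\begin{equation}\label{ids}
\tau=p+(\tfrac12-p)\,\omega,\qquad \omega=2\tau(1-\tau),\qquad \Rcr+\Ecr=\ln\frac2{1+z}.
\end{equation}

Let $\code_n=\{\cb_1,\ldots,\cb_M\}$ consist of $M\ge2$ distinct codewords, each of positive prior probability. Let $W(y|\cb_i)$ be the channel law and $P_i(y)\triangleq P_{X^n}(\cb_i)W(y|\cb_i)$. The union bound and its analogue for ties are
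\begin{equation}\label{uv}
u_n\triangleq\sum_{i<j}\sum_y\min\{P_i(y),P_j(y)\},\qquad
v_n\triangleq\sum_{i\ne j}\ \sum_{y:P_i(y)=P_j(y)}P_i(y).
\end{equation}
The maximal error probability, with ties counted as errors, is
\begin{equation}\label{lam}
\lambda_n\triangleq\max_{i\in[M]}W\Big(\big\{y:P_i(y)\le\max_{j\ne i}P_j(y)\big\}\,\Big|\,\cb_i\Big).
\end{equation}

\begin{theorem}\label{union}
For every $\eta>0$ there are constants $C,c>0$, depending only on $p$ and $\eta$, such that every code and prior with
\begin{equation}\label{good}
\lambda_n\le e^{-n(\Ecr+\eta)}
\end{equation}
satisfy
\begin{equation}\label{exact}
0\le u_n-a_n\le Cn^{-c}u_n,\qquad |\delta_n-v_n|\le Cn^{-c}u_n,\qquad \big|b_n-(u_n-\tfrac12v_n)\big|\le Cn^{-c}u_n.
\end{equation}
\end{theorem}

Remark~\ref{sharp} below shows that $\Ecr$ cannot be replaced by a smaller number.

For equiprobable codewords, let $a^*(n,M)$ and $u^*(n,M)$ be the smallest values of $a_n$ and $u_n$ over all codes of size $M$. Let $\Rlp$ be the second linear programming bound of \cite{MRRW} at relative distance $\omega$:
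\begin{equation}\label{rlp}
\Rlp\triangleq\min\bigg\{\ln2-h(\alpha)+h(\gamma):\ 0\le\gamma\le\alpha\le\frac12,\ \ \omega=2\,\frac{\alpha(1-\alpha)-\gamma(1-\gamma)}{1+2\sqrt{\gamma(1-\gamma)}}\bigg\}.
\end{equation}
The constraint determines $\gamma$ as a continuous function $\gamma(\alpha)$ of $\alpha\in[\tau,\frac12]$, with $\gamma(\tau+\epsilon)=O(\epsilon^2)$. Hence $h(\gamma(\tau+\epsilon))=o(\epsilon)$. Since $h'(\tau)>0$, it follows that $\Rlp<\Rcr$ for every $p$. Finally, put
\begin{equation}\label{abar}
\bar a_n\triangleq\frac{1+z}{\sqrt{8\pi z(1-z)\,n}}\;M\Big(\frac{1+z}2\Big)^n .
\end{equation}

\begin{theorem}\label{opt}
Let the codewords be equiprobable, and let $M=M_n$ satisfy $\frac1n\ln M\to R$.
\begin{enumerate}
\item[$i)$] If $0<R<\Rcr$, then
$(1-o(1))\,u^*\big(n,\lceil(1-\frac1n)M\rceil\big)\le a^*(n,M)\le u^*(n,M)$.
\item[$ii)$] If $\Rlp<R<\Rcr$, then $a^*(n,M)\sim\bar a_n$.
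\item[$iii)$] If $\Rlp<R<\Rcr$, then every sequence of codes of size $M$ with $a_n\sim a^*(n,M)$ satisfies
\begin{equation}\label{ratio}
\frac{a_n}{b_n}\to\frac{1+\sqrt q}2\qquad\text{and}\qquad\frac{\delta_n}{b_n}\to\sqrt q-1 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{Remark}
By $i)$, at every positive rate below $\Rcr$ the reliability function is exactly the best exponent of the union bound, which depends only on the distance distribution. The upper bound in $ii)$ is the classical random coding estimate. It uses only the law of a pair of codewords, so linear codes attain it when $M$ is a power of two. The content of $ii)$ is the matching converse.
\end{Remark}

\begin{Example}
Let $p=0.1$, so that $q=9$, $z=0.6$ and $\tau=1/4$. Taking $\alpha=1/2$ in \eqref{rlp} shows that $(\Rlp,\Rcr)$ contains all rates from $0.118$ to $0.188$ bits. At these rates $a^*(n,M)\sim K\,M\,(0.8)^n/\sqrt n$ with $K\approx0.651$. Moreover $a_n/b_n\to2$, so half of the errors of an optimal code are lost tie-breaks.\hfill$\Box$
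\end{Example}

\textit{List of Main Symbols}: Table~\ref{tab} collects the notation that recurs in the proofs.

\begin{table}[h]
\centering
\caption{Recurring notation}\label{tab}
\begin{tabular}{|c|l|c|}
\hline
{\bf Symbol}&{\bf Description}&{\bf Defined in}\\\hline\hline
$\omega$&Relative distance that dominates the errors of a random code&\eqref{par}\\\hline
$u_n$, $v_n$&Sums of pairwise error and tie probabilities&\eqref{uv}\\\hline
$P_{(j)}(y)$&The $j$th largest of $P_1(y),\ldots,P_M(y)$&Section~\ref{rank}\\\hline
$r_n$&Part of $u_n$ not due to the two leading codewords&\eqref{rn}\\\hline
$Z_L(y)$, $m_L$&Weight of the codewords of rank above $L$&\eqref{ZL}\\\hline
$T(d)$, $Q(d)$&Tie and error probabilities of two words at distance $d$&\eqref{TQ}\\\hline
$S(\code)$, $\bar S$&Sum of $T$ over pairs, and its random coding value&\eqref{S}\\\hline
\end{tabular}
\end{table}

\textit{Overview of the Proof}: At each output we rank the codewords by posterior probability. The pair formed by the two leaders contributes equally to $a_n$ and $u_n$, so Theorem~\ref{union} follows once all other pairs are shown to be negligible. Suppose that codewords of large rank carried much of $u_n$. They would define a law on error events under which each output bit, given the other bits and the codeword, is close to a tilted copy of the channel. Such a tilt costs at most $\Ecr$ per bit, which contradicts \eqref{good}. Codewords of bounded rank are negligible for a different reason: their standing against a fixed pair is monotone in the noise, and is therefore unlikely to fall in a bounded window.

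For Theorem~\ref{opt}, a tie between two codewords is an output around which both lie on one Hamming sphere. We bound a weighted count of such pairs on each sphere, and find that no code has asymptotically fewer pairwise ties than a random code. Applying this to the code and to an even-weight modification of it controls both parities of the distance.

\section{Proof of Theorem~\ref{union}}\label{P1}

\subsection{Ranking the Codewords}\label{rank}

For each $y$, arrange the values $P_i(y)$ as $P_{(1)}(y)\ge P_{(2)}(y)\ge\cdots$, ordering equal values by index, and set $P_{(j)}=0$ for $j>M$. Then
\begin{equation}\label{au}
a_n=\sum_y\sum_{j\ge2}P_{(j)}(y),\qquad u_n=\sum_y\sum_{j\ge2}(j-1)P_{(j)}(y).
\end{equation}
Define
\begin{equation}\label{rn}
r_n\triangleq\sum_y\sum_{j\ge3}(j-1)P_{(j)}(y).
\end{equation}
Clearly $0\le u_n-a_n\le r_n$. Let $t_n$ be the sum of $P_{(2)}(y)$ over the outputs with $P_{(1)}(y)=P_{(2)}(y)$. An output at which exactly $k\ge2$ codewords share the lead contributes $kP_{(1)}(y)$ to $\delta_n$ and $(k-1)P_{(1)}(y)$ to $a_n-b_n$. Hence
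\[
0\le\delta_n-2t_n\le r_n,\qquad 0\le a_n-b_n-t_n\le r_n,\qquad 0\le v_n-2t_n\le2r_n .
\]
It therefore suffices to prove that \eqref{good} implies
\begin{equation}\label{goal}
r_n\le Cn^{-c}u_n .
\end{equation}
Decreasing $\eta$ if necessary, we assume that $\kappa\triangleq\eta/\ln(1/p)<1$.

\begin{Definition}
Let $w_i(y)\triangleq\sqrt{P_i(y)}$ and $w_{(j)}(y)\triangleq\sqrt{P_{(j)}(y)}$. For an integer $L\ge1$, let ${\cal S}_L(y)$ be the set of indices of rank at most $L$, and put
\begin{equation}\label{ZL}
Z_L(y)\triangleq\sum_{j>L}w_{(j)}(y),\qquad m_L\triangleq\sum_yZ_L(y)^2 .
\end{equation}
\end{Definition}

Expanding the square gives $Z_L^2\ge\sum_{j>L}(2j-2L-1)P_{(j)}$, and $2j-2L-1\ge j-1$ for $j\ge2L$. Consequently,
\begin{equation}\label{split}
r_n\le m_L+2L^2\sum_yP_{(3)}(y).
\end{equation}
The next two subsections bound these two terms.

\subsection{Codewords of Large Rank}

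\begin{Proposition}\label{large}
Under \eqref{good}, we have $m_{2L}\le(1-\kappa)m_L$ for every $L\ge1$, and $m_1\le4a_n/\kappa^2$.
\end{Proposition}

\begin{IEEEproof}
For $x,x'\ge0$, let
\[
\Phi(x,x')\triangleq(x+x')\,D\Big(\frac{x'}{x+x'}\Big\|\,p\Big),\qquad\Phi(0,0)\triangleq0 .
\]
This function is convex and homogeneous of degree one, hence subadditive. Also $\Phi(x,x')\le(x+x')\ln(1/p)$. We need the following claim, proved in Appendix~\ref{AppA}. For $A,B\ge0$, put $s=A\sqrt{1-p}+B\sqrt p$ and $s'=A\sqrt p+B\sqrt{1-p}$. Then
\begin{equation}\label{claim}
A\,\Phi\big(s\sqrt{1-p},\,s'\sqrt p\big)+B\,\Phi\big(s'\sqrt{1-p},\,s\sqrt p\big)\le\Ecr\,(s^2+s'^2).
\end{equation}

Define $g_i(y)\triangleq w_i(y)Z_L(y)$ if $i\notin{\cal S}_L(y)$, and $g_i(y)\triangleq0$ otherwise. Thus $\sum_ig_i(y)=Z_L(y)^2$. For $f\ge0$ on a product probability space, the entropy ${\rm Ent}(f)=\E[f\ln f]-\E f\ln\E f$ satisfies
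\[
{\rm Ent}(f)\le\sum_{\ell=1}^n\E\,[{\rm Ent}_\ell(f)],
\]
where ${\rm Ent}_\ell$ is taken over coordinate $\ell$ with the others fixed \cite[Thm.~4.10]{BLM}. Jensen's inequality also gives ${\rm Ent}(f)\ge\E f\cdot\ln(1/\Pr[f>0])$.

Apply these bounds to $f=g_i/W(\cdot|\cb_i)$ under $W(\cdot|\cb_i)$. Where $g_i>0$, the index $i$ does not have rank one, so $\Pr[f>0]\le\lambda_n$. For an edge $e$ of the cube, let $e_i^+$ be its endpoint closer to $\cb_i$ and $e_i^-$ the other endpoint. The edge contributes $\Phi(g_i(e_i^+),g_i(e_i^-))$ to $\sum_\ell\E[{\rm Ent}_\ell(f)]$. Summing over $i$ yields
\begin{equation}\label{tensor}
n(\Ecr+\eta)\,m_L\le\sum_e\sum_{i\in[M]}\Phi\big(g_i(e_i^+),g_i(e_i^-)\big).
\end{equation}

Fix an edge $e=\{y,y'\}$ in direction $\ell$, and let ${\cal J}=[M]\setminus({\cal S}_L(y)\cup{\cal S}_L(y'))$. At either endpoint, put $Z^\circ=\sum_{i\in\cal J}w_i$, and let $g_i^\circ=w_iZ^\circ$ for $i\in\cal J$ and $g_i^\circ=0$ otherwise. At most $2L$ indices were removed, so at both endpoints
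\[
Z_{2L}\le Z^\circ\le Z_L,\qquad g_i^\circ\le g_i,\qquad\sum_i(g_i-g_i^\circ)\le Z_L^2-Z_{2L}^2 .
\]
Let $\tilde w_i=w_i(e_i^+)/\sqrt{1-p}=w_i(e_i^-)/\sqrt p$. Let $A$ and $B$ be the sums of $\tilde w_i$ over those $i\in\cal J$ with $e_i^+=y$ and $e_i^+=y'$, respectively. Then $Z^\circ(y)=s$ and $Z^\circ(y')=s'$, and $\sum_i\Phi(g_i^\circ(e_i^+),g_i^\circ(e_i^-))$ is the left side of \eqref{claim}. By subadditivity,
\[
\sum_i\Phi\big(g_i(e_i^+),g_i(e_i^-)\big)\le\sum_{x\in\{y,y'\}}\Big[\Ecr Z_L(x)^2+\big(Z_L(x)^2-Z_{2L}(x)^2\big)\ln\frac1p\Big].
\]
Every output lies on $n$ edges, so \eqref{tensor} becomes $\eta\,m_L\le(m_L-m_{2L})\ln(1/p)$. This is the first assertion.

Taking $L=1$ and using the Cauchy--Schwarz inequality and \eqref{au}, we get
\[
\kappa m_1\le m_1-m_2\le2\sum_yw_{(2)}(y)Z_1(y)\le2\sqrt{a_nm_1},
\]
which is the second.
\end{IEEEproof}

\subsection{The Codeword of Rank Three}

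\begin{Proposition}\label{third}
Let the code have minimum distance $\dmin$. For every prior and every $B\ge1$,
\[
\sum_yP_{(3)}(y)\le\frac{m_1}{B^2}+C_p\,\frac{B^2\sqrt n}{\dmin}\,u_n,
\]
where $C_p$ depends only on $p$.
\end{Proposition}

\begin{IEEEproof}
We may assume $M\ge3$. For $i\ne j$, let ${\cal A}_{ij}$ be the set of coordinates where $\cb_i$ and $\cb_j$ agree, and put
\[
G_{ij}(y)\triangleq\sum_{k\ne i,j}\frac{w_k(y)}{w_j(y)} .
\]
Let ${\cal B}_{ij}$ be the set of outputs $y$ with the following two properties:
\begin{itemize}
\item $G_{ij}(y)\le B$;
\item for some $k\ne i,j$, we have $w_k(y)\ge w_j(y)/B$, and $\cb_k$ differs from $\cb_j$ in at least $\dmin/2$ coordinates of ${\cal A}_{ij}$.
\end{itemize}

The outputs with $Z_1(y)>Bw_{(3)}(y)$ contribute at most $m_1/B^2$ to $\sum_yP_{(3)}(y)$. Consider any other $y$, and let $i$ have rank one. In each coordinate where the codewords of ranks two and three differ, exactly one of them differs from $\cb_i$. So one of the two, say $\cb_k$, differs from both $\cb_i$ and the other, say $\cb_j$, in at least $\dmin/2$ common coordinates. Since $Z_1(y)\le Bw_{(3)}(y)$, we have $y\in{\cal B}_{ij}$. Therefore,
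\begin{equation}\label{cover}
\sum_yP_{(3)}(y)\le\frac{m_1}{B^2}+\sum_{i\ne j}\sum_{y\in{\cal B}_{ij}}\min\{P_i(y),P_j(y)\}.
\end{equation}

Fix $i\ne j$, draw $y$ with probability proportional to $\min\{P_i(y),P_j(y)\}$, and condition on its bits outside ${\cal A}_{ij}$. For $\ell\in{\cal A}_{ij}$, let $\varepsilon_\ell$ indicate that $y$ differs from $\cb_j$ in coordinate $\ell$. These bits are independent Bernoulli$(p)$ variables, because $P_i$ and $P_j$ have the same factors on ${\cal A}_{ij}$.

Raising $\varepsilon_\ell$ from $0$ to $1$ multiplies $w_k/w_j$ by $q$ if $\cb_k$ and $\cb_j$ differ in coordinate $\ell$, and leaves it unchanged otherwise. Let $f=\min\{G_{ij},qB\}$ and $\Delta_\ell f=f|_{\varepsilon_\ell=1}-f|_{\varepsilon_\ell=0}$. Then $\Delta_\ell f\ge0$ everywhere. On ${\cal B}_{ij}$, at least $\dmin/2$ coordinates have $\Delta_\ell f\ge(1-1/q)/B$. Thus
\[
\frac{\dmin(1-1/q)}{2B}\Pr[{\cal B}_{ij}]\le\sum_{\ell\in{\cal A}_{ij}}\E[\Delta_\ell f]=\frac{{\rm Cov}\big(f,\sum_\ell\varepsilon_\ell\big)}{p(1-p)}\le\frac{qB\sqrt n}{\sqrt{p(1-p)}}.
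\]
Removing the conditioning and substituting into \eqref{cover} completes the proof.
\end{IEEEproof}

\subsection{Verification of \eqref{goal}}

Take two codewords at distance $\dmin$. At every output, at least one of them lies in its error event in \eqref{lam}, and their channel laws differ by a factor of at most $q^{\dmin}$. Hence $1\le(1+q^{\dmin})\lambda_n$, and \eqref{good} gives
\begin{equation}\label{dmin}
\dmin\ge\frac{n\Ecr-\ln2}{\ln q}.
\end{equation}
With $B=n^{1/8}$, Propositions~\ref{large} and~\ref{third} now yield $\sum_yP_{(3)}(y)=O(n^{-1/4})\,u_n$.

Let $L$ be the largest power of two not exceeding $n^{1/16}$. Proposition~\ref{large} gives $m_L\le L^{-\kappa}m_1=O(n^{-\kappa/16})\,u_n$. By \eqref{split}, $r_n=O(n^{-\kappa/16}+n^{-1/8})\,u_n$, with constants depending only on $p$ and $\eta$. Small values of $n$ are covered by $r_n\le u_n$. This proves \eqref{goal} and Theorem~\ref{union}.

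\section{Proof of Theorem~\ref{opt}}\label{P2}

All priors in this section are uniform, and $\sum_{\cb\ne\cb'}$ runs over ordered pairs of codewords.

\subsection{Reduction to the Union Bound}\label{reduce}

For two words at distance $d$, the probabilities of a tie and of an error are
\begin{equation}\label{TQ}
T(d)\triangleq\Pr[{\rm Bin}(d,p)=d/2],\qquad Q(d)\triangleq\Pr[{\rm Bin}(d,p)>d/2]+\tfrac12T(d).
\end{equation}
Thus $Mu_n=\sum_{\cb\ne\cb'}Q(d(\cb,\cb'))$. Conditioning on one bit shows that $Q(2j-1)=Q(2j)$. By Stirling's formula and dominated convergence, as $j\to\infty$,
\begin{equation}\label{asym}
T(2j)\sim\frac{z^{2j}}{\sqrt{\pi j}},\qquad\frac{Q(2j)}{T(2j)}\to\frac12+\sum_{l\ge1}q^{-l}=\frac1{2(1-2p)} .
\end{equation}
For a code $\code$ of size $M$, define
\begin{equation}\label{S}
S(\code)\triangleq\sum_{\cb\ne\cb'}T(d(\cb,\cb'))=Mv_n,\qquad\bar S\triangleq M^22^{-n}\sum_{d=0}^n\binom ndT(d).
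\end{equation}
The weights $\binom ndz^d$ are proportional to the ${\rm Bin}(n,\omega)$ law, which gives each parity probability $\frac12+o(1)$. Also $T(d)$ and $Q(d)$ are at most $z^d$. So \eqref{asym} and the identity $1-2p=\sqrt{1-z^2}$ give
\begin{equation}\label{rc}
\bar S\sim\frac{M^2}{\sqrt{2\pi\omega n}}\Big(\frac{1+z}2\Big)^n,\qquad
M2^{-n}\sum_{d=1}^n\binom ndQ(d)\sim\frac{1+z}{2(1-2p)}\cdot\frac{\bar S}M\sim\bar a_n .
\end{equation}
Averaging $u_n$ over all codes of size $M$ therefore shows that
\begin{equation}\label{ach}
a^*(n,M)\le u^*(n,M)\le(1+o(1))\,\bar a_n .
\end{equation}

Now let $0<R<\Rcr$, and let $\code_n$ be any codes of size $M$ with $a_n\le2\bar a_n$. By \eqref{ach}, this includes the optimal codes for large $n$. The probabilities maximized in \eqref{lam} have average $b_n+\delta_n\le2a_n$. By Markov's inequality, we can choose a subcode $\code_n'$ of size $M'=\lceil(1-\frac1n)M\rceil$ on which they are at most $2na_n$. Deleting the other codewords does not increase them.

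We mark the quantities of $\code_n'$ with a prime. By \eqref{ids}, the exponent of $\bar a_n$ is $\Ecr+\Rcr-R$. So $\code_n'$ satisfies \eqref{good} with $\eta=(\Rcr-R)/2$ for large $n$. By \eqref{au}, deleting codewords cannot increase $Ma_n$. Theorem~\ref{union} then gives
\begin{equation}\label{sub}
a_n\ge\frac{M'}M\,a_n'=(1-o(1))\,u_n' .
\end{equation}
Together with \eqref{ach}, this proves part $i)$.

\subsection{A Lower Bound on Pairwise Ties}

A Hamming sphere of radius $t$ can be identified with the family of $t$-subsets of $[n]$. Let
\[
\mu(s)\triangleq\binom ts\binom{n-t}{t-s}\Big/\binom nt,\qquad0\le s\le t,
\]
be the law of the intersection size of two independent uniform $t$-subsets. The following bound for a single sphere is proved in Appendix~\ref{AppB}.

\begin{Proposition}\label{sphere}
Let $0<\gamma<\alpha<\frac12$ and $\theta>0$. Let $\sigma$ be the unique root in $(0,\alpha)$ of
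\begin{equation}\label{saddle}
e^\theta(\alpha-\sigma)^2=\sigma(1-2\alpha+\sigma),
\end{equation}
put $g\triangleq(e^{\theta/2}-1)(\alpha-\sigma)$, and assume that $\gamma(1-\gamma)>g^2$. Let $k=\lceil\gamma n\rceil$ and $t/n\to\alpha$. Then, uniformly over all families $\cal D$ of $t$-subsets of $[n]$ with $N\triangleq|{\cal D}|\ge\binom nk$,
\[
\sum_{x,x'\in{\cal D}:\,x\ne x'}e^{\theta|x\cap x'|}\ge(1-o(1))\,N^2\,\E_\mu[e^{\theta s}].
\]
\end{Proposition}

Let $S_\epsilon(\code)$ be the part of $S(\code)$ due to pairs with $|d(\cb,\cb')-\omega n|\le\epsilon n$.

\begin{Proposition}\label{ties}
Let $\frac1n\ln M\to R>\Rlp$ and $\epsilon>0$. There is $c>0$ such that, uniformly over all codes $\code\subseteq\{0,1\}^n$ of size $M$,
\[
S_\epsilon(\code)+e^{-cn}S(\code)\ge(1-o(1))\,\bar S .
\]
If all codewords have even weight, the right side may be doubled.
\end{Proposition}

\begin{IEEEproof}
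By \eqref{rlp} and continuity, we can choose $\alpha\in(\tau,\frac12)$ and $\gamma\in(\gamma(\alpha),\alpha)$ with
\begin{equation}\label{choice}
R>\ln2-h(\alpha)+h(\gamma).
\end{equation}
Define $\xi\in(p,\frac12)$ and $\theta>0$ by
\[
\alpha=\frac\omega2+(1-\omega)\xi,\qquad e^\theta=\frac{\xi(1-\xi)}{p(1-p)} .
\]
Then $\sigma=\alpha-\omega/2$ solves \eqref{saddle}, both sides being $(1-\omega)^2\xi(1-\xi)$. Equation \eqref{saddle} now reads $(g+\frac\omega2)^2=(\alpha-\frac\omega2)(1-\alpha-\frac\omega2)$, that is, $\omega=2(\alpha(1-\alpha)-g^2)/(1+2g)$. Hence $g^2=\gamma(\alpha)(1-\gamma(\alpha))<\gamma(1-\gamma)$, and Proposition~\ref{sphere} applies.

For words $\cb,\cb'$ at distance $d$, put
\begin{equation}\label{Tt}
T_t(d)\triangleq\beta_t\sum_{y:\,d(y,\cb)=d(y,\cb')=t}e^{\theta(t-d/2)},\qquad\beta_t\triangleq\xi^t(1-\xi)^{n-t}e^{-\theta t}.
\end{equation}
Here $t-d/2$ is the intersection size of the supports of $y\oplus\cb$ and $y\oplus\cb'$. Counting the outputs in \eqref{Tt} gives
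\[
T_t(d)=T(d)\,\Pr\big[d/2+{\rm Bin}(n-d,\xi)=t\big].
\]
The random variable on the right has mean $\alpha n+(\frac12-\xi)(d-\omega n)$. Let $I=\{t:|t-\alpha n|\le n^{2/3}\}$. By Hoeffding's inequality, $\sum_{t\in I}T_t(d)$ is at most $e^{-cn}T(d)$ when $|d-\omega n|>\epsilon n$, and is $(1-o(1))T(d)$ when $|d-\omega n|\le n^{3/5}$. The latter range carries all but a vanishing fraction of $\bar S$. Therefore,
\begin{align}
S_\epsilon(\code)+e^{-cn}S(\code)&\ge\sum_{t\in I}\sum_{\cb\ne\cb'}T_t(d(\cb,\cb')),\label{win1}\\
\sum_{t\in I}M^22^{-n}\sum_d\binom ndT_t(d)&=(1-o(1))\,\bar S.\label{win2}
\end{align}

Fix $t\in I$, and let $N(y)$ count the codewords at distance $t$ from $y$. The average of $N(y)$ is $\Lambda=M2^{-n}\binom nt$, and $\binom nk=o(\Lambda)$ by \eqref{choice}. Applying Proposition~\ref{sphere} around every $y$ with $N(y)\ge\binom nk$, we obtain
\[
\sum_{\cb\ne\cb'}T_t(d(\cb,\cb'))\ge(1-o(1))\,\beta_t\,\E_\mu[e^{\theta s}]\Big(\sum_yN(y)^2-2^n\tbinom nk^2\Big).
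\]
This is uniform over $t\in I$, since the proposition holds along every sequence with $t/n\to\alpha$.

By the Cauchy--Schwarz inequality, $\sum_yN(y)^2\ge2^n\Lambda^2$. For an even-weight code, $N(y)$ vanishes on half of the cube, and this bound doubles. Finally, summing \eqref{Tt} over all pairs of binary words shows that
\[
\beta_t\,\E_\mu[e^{\theta s}]\,2^n\Lambda^2=M^22^{-n}\sum_d\binom ndT_t(d).
\]
The proposition now follows from \eqref{win1} and \eqref{win2}.
\end{IEEEproof}

\begin{Remark}\label{sharp}
The threshold in Theorem~\ref{union} is sharp. Given $E<\Ecr$, take $R$ slightly above $\Rcr$, so that the random coding exponent satisfies $E_r(R)>E$. There are codes of rate $R$ with $a_n\le\lambda_n\le e^{-nE_r(R)+o(n)}$ \cite[Sec.~5.6]{Gal}. Proposition~\ref{ties} gives $u_n\ge v_n/2\ge e^{-n(\Ecr+\Rcr-R)-o(n)}$. Since $E_r(R)>\Ecr+\Rcr-R$ above the critical rate, $u_n/a_n$ grows exponentially for these codes.
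\end{Remark}

\subsection{The Optimal Error Probability}

Let $\Rlp<R<\Rcr$, and let $\code_n$ and $\code_n'$ be as in Section~\ref{reduce}. Replacing $M$ by $M'$ changes $\bar S$ only by a factor $1+o(1)$. With sums over ordered pairs of distinct words of $\code_n'$, and with $d$ their distance, put
\[
X_n\triangleq\frac1{\bar S}\sum_{d\text{ even}}T(d),\qquad Y_n\triangleq\frac1{\bar S}\sum_{d\text{ odd}}T(d+1).
\]
By \eqref{dmin}, the minimum distance of $\code_n'$ tends to infinity. So \eqref{asym}, \eqref{rc} and \eqref{sub} give
\begin{equation}\label{XY}
\frac{a_n}{\bar a_n}\ge(1-o(1))\frac{u_n'}{\bar a_n}=(1+o(1))\,\frac{X_n+Y_n}{1+z}.
\end{equation}
In particular, $X_n$ and $Y_n$ are bounded. Proposition~\ref{ties} applied to $\code_n'$ yields
\begin{equation}\label{I}
X_n\ge1-o(1).
\end{equation}

For $\ell\in[n]$, flip coordinate $\ell$ in every odd-weight word of $\code_n'$. For large $n$, this produces an even-weight code $\code^{(\ell)}$ of size $M'$. Even distances are unchanged. An odd distance $d$ becomes $d-1$ for $d$ values of $\ell$, and $d+1$ for the others. Since $T(d-1)\sim T(d+1)/z^2$, we have $S(\code^{(\ell)})=O(\bar S)$, and
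\[
\frac1n\sum_{\ell=1}^n\frac{S_\epsilon(\code^{(\ell)})}{\bar S}\le X_n+\Big(1+(\omega+\epsilon)\big(z^{-2}-1\big)\Big)Y_n+o(1).
\]
By Proposition~\ref{ties}, the left side is at least $2-o(1)$. As $1+\omega(z^{-2}-1)=1/z$ and $\epsilon$ is arbitrary,
\begin{equation}\label{II}
X_n+Y_n/z\ge2-o(1).
\end{equation}
Combining \eqref{I} and \eqref{II}, we get
\begin{equation}\label{comb}
X_n+Y_n=(1-z)X_n+z\,(X_n+Y_n/z)\ge1+z-o(1).
\end{equation}
By \eqref{XY}, $a_n\ge(1-o(1))\bar a_n$. With \eqref{ach}, this proves part $ii)$.

\subsection{Decoder Ties of Optimal Codes}

Suppose in addition that $a_n\sim\bar a_n$. Then \eqref{sub}, \eqref{XY} and \eqref{comb} are asymptotic equalities, so $a_n'\sim u_n'\sim\bar a_n$ and $X_n\to1$. By \eqref{rc},
\[
v_n'=\frac{X_n\bar S}{M'}\sim\frac{2(1-2p)}{1+z}\,\bar a_n=2\,\frac{\sqrt q-1}{\sqrt q+1}\,\bar a_n .
\]
Theorem~\ref{union} now gives
\begin{equation}\label{primes}
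\delta_n'\sim2\,\frac{\sqrt q-1}{\sqrt q+1}\,\bar a_n,\qquad b_n'\sim\frac2{\sqrt q+1}\,\bar a_n .
\end{equation}

It remains to pass from $\code_n'$ to $\code_n$. Give each pair $(\cb,y)$ with $\cb\in\code_n$ the weight $W(y|\cb)$. Let $e(\cb,y)\in\{0,\frac12,\frac23,\ldots\}\cup\{1\}$ be the probability that the decoder of $\code_n$, breaking ties uniformly, does not output $\cb$ on receiving $y$. Define $e'$ in the same way for $\code_n'$, with $e'=0$ for $\cb\notin\code_n'$. Then $e\ge e'$, and the weighted sum of $e-e'$ is $Ma_n-M'a_n'=o(M\bar a_n)$.

The pairs with $\frac12<e'<1$ come from ties among three or more words of $\code_n'$. Their weight is at most $2M'r_n'$, which is $o(M\bar a_n)$ by \eqref{goal}. For every other pair, $e\ne e'$ implies $e-e'\ge\frac16$. Hence $e=e'$ outside a set of weight $o(M\bar a_n)$.

Now $Mb_n$ is the weight of $\{e=1\}$ and $M\delta_n$ is the weight of $\{0<e<1\}$, and likewise for $\code_n'$. So \eqref{primes} also holds for $\delta_n$ and $b_n$. This proves \eqref{ratio} and completes the proof of Theorem~\ref{opt}.

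\section{Conclusion}\label{Con}

On the BSC, a code whose maximal error exponent exceeds $\Ecr$ makes almost all of its errors in contests between two codewords, whatever the prior. For equiprobable codewords and rates in $(\Rlp,\Rcr)$, this determines the optimal error probability and the share of it due to ties.

Three questions remain. First, the formula $a^*\sim\bar a_n$ fails for $R<\ln2-h(\omega)$, where expurgation improves the exponent \cite{Gal}, and we do not know whether it holds between that rate and $\Rlp$. By Theorem~\ref{opt}\,$i)$, this is now purely a question about distance distributions. Second, our argument does not give the optimal constant at or above $\Rcr$, where condition \eqref{good} cannot hold. Third, it would be of interest to find the threshold corresponding to $\Ecr$ for non-binary and asymmetric channels.

\appendices

\section{The Proof of the Claim Supporting Proposition~\ref{large}}\label{AppA}

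If $AB=0$, the left side of \eqref{claim} vanishes, so assume $A,B>0$. For $0\le x\le1$, put
\[
\psi(x)\triangleq D\big(p+(\tfrac12-p)x\,\big\|\,p\big),\qquad\chi(x)\triangleq\int_0^1\psi'(ux)\,du,
\]
so that $\psi(x)=x\chi(x)$. The function $\ln\frac v{1-v}$ is increasing and concave on $(0,\frac12]$. Hence $\psi'$, and with it $\chi$, is increasing and concave and vanishes at $0$. In particular,
\begin{equation}\label{chi}
\chi(x)\le\max\{1,x/\omega\}\,\chi(\omega).
\end{equation}
By \eqref{ids}, $\omega\chi(\omega)=\Ecr$.

We have $s\sqrt{1-p}+s'\sqrt p=A+Bz$ and $s'\sqrt p=pA+Bz/2$. So the first term in \eqref{claim} equals
\[
A(A+Bz)\,\psi\Big(\frac{Bz}{A+Bz}\Big)=ABz\,\chi\Big(\frac{Bz}{A+Bz}\Big),
\]
and the second is obtained by exchanging $A$ and $B$. Put $\Sigma=s^2+s'^2=A^2+B^2+2ABz$, and let
\[
\rho=\frac{2ABz}\Sigma,\qquad\bar x=\frac12\Big(\frac{Bz}{A+Bz}+\frac{Az}{B+Az}\Big)=\frac{z\Sigma}{2(A+Bz)(B+Az)} .
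\]
By concavity, the left side of \eqref{claim} is at most $\Sigma\rho\chi(\bar x)$. The inequality $A^2+B^2\ge2AB$ gives
\[
\rho\le\omega,\qquad\rho\bar x=\frac{ABz^2}{(A+Bz)(B+Az)}\le\omega^2 .
\]
With \eqref{chi}, these imply $\rho\chi(\bar x)\le\omega\chi(\omega)=\Ecr$, which proves \eqref{claim}.\hfill$\blacksquare$

\section{The Proof of Proposition~\ref{sphere}}\label{AppB}

Take $n$ so large that $2\le k<t\le n/2$. Call a function $F(s)$ \emph{positive definite} if the kernel $F(|x\cap x'|)$ on the $t$-subsets is positive semidefinite. Such functions are closed under products and non-negative combinations. They satisfy $F(t)\ge0$ and Delsarte's inequality
\begin{equation}\label{dels}
\sum_{x,x'\in\cal D}F(|x\cap x'|)\ge N^2\,\E_\mu[F].
\end{equation}
Let $\phi_0,\ldots,\phi_t$ be the orthonormal polynomials of $\mu$, with positive leading coefficients. We use three standard properties of the Johnson scheme \cite{Del,MRRW}:
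\begin{itemize}
\item each $\phi_j$ is positive definite;
\item $\phi_j(t)^2=\binom nj-\binom n{j-1}$;
\item ${\cal L}\phi_j=j(n+1-j)\phi_j$, where
\[
{\cal L}f(s)\triangleq s(n-2t+s)\big(f(s)-f(s-1)\big)+(t-s)^2\big(f(s)-f(s+1)\big).
\]
\end{itemize}

Put $K_j(s)=\sum_{l\le j}\phi_l(t)\phi_l(s)$. Then $\E_\mu[K_jf]=f(t)$ for every polynomial $f$ of degree at most $j$. So the $K_j$ with $j<t$ are the orthogonal polynomials of the measure $\nu(s)\triangleq(t-s)\mu(s)$ on $\{0,\ldots,t-1\}$. Let $\zeta_1<\cdots<\zeta_k$ be the zeros of $K_k$, which lie in $(0,t-1)$, and put $\Pi_j(s)=\prod_{i\le j}(s-\zeta_i)$. By Gauss quadrature for $\nu$ \cite[Sec.~3.4]{Sz}, there are weights $\rho_i>0$ with
\begin{equation}\label{gauss}
\sum_s\nu(s)f(s)=\sum_{i=1}^k\rho_i\,(t-\zeta_i)f(\zeta_i)\qquad\text{whenever }\deg f\le2k-1 .
\end{equation}
Set $\Theta\triangleq\sum_i\rho_ie^{\theta\zeta_i}$. Steps $i)$ and $ii)$ below bound the pair sum by $N^2\Theta$, following \cite[Thm.~3.1]{CK} and \cite{Lev,BDHSS}. Steps $iii)$ and $iv)$ show that $\Theta\ge(1-o(1))\E_\mu[e^{\theta s}]$.

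\medskip
\noindent$i)$ \emph{Each $\Pi_j$ is positive definite.} This is clear for $\Pi_0=1$, and for $\Pi_k$, which is a positive multiple of $K_k$.

Consider any measure $\pi$ with $m+1$ atoms, the largest being $b$. Its orthonormal polynomials $\psi_0,\ldots,\psi_m$, with positive leading coefficients, are positive at $b$. The positive combination $\sum_{l\le j}\psi_l(b)\psi_l$ is orthogonal under $(b-s)\pi$ to all polynomials of degree below $j$. For $j<m$, it is thus the $j$th orthogonal polynomial of $(b-s)\pi$. For $j=m$, it vanishes at the other $m$ atoms.

Start with the measure on the right side of \eqref{gauss}. Its orthogonal polynomials are $K_0,\ldots,K_{k-1}$, which are positive definite. Applying the preceding observation repeatedly removes $\zeta_k,\zeta_{k-1},\ldots$ in turn, and shows that $\Pi_{k-1},\Pi_{k-2},\ldots$ are positive definite.

\medskip
\noindent$ii)$ \emph{The pair sum is at least $N^2\Theta$.} Let $F$ be the polynomial of degree at most $2k-1$ that matches $e^{\theta s}$ and its derivative at each $\zeta_i$. All derivatives of $e^{\theta s}$ are positive. So the interpolation remainder formula gives $F(s)\le e^{\theta s}$, and Newton's formula writes $F$ as a positive combination of the $\Pi_j^2$ and $\Pi_j\Pi_{j+1}$ with $j<k$. Hence $F$ is positive definite.

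Note that $\E_\mu[K_k]=1$ and $K_k(t)=\binom nk$. Applying \eqref{gauss} to $(F-F(t)K_k/K_k(t))/(t-s)$ gives $\E_\mu[F]=\Theta+F(t)/\binom nk$. By \eqref{dels} and $N\ge\binom nk$,
\[
\sum_{x\ne x'}e^{\theta|x\cap x'|}\ge N^2\,\E_\mu[F]-NF(t)\ge N^2\Theta .
\]

\medskip
\noindent$iii)$ \emph{The quadrature error is controlled by the tail beyond $\zeta_k$.} We show that
\begin{equation}\label{err}
\E_\mu[e^{\theta s}]-\Theta\le\big(1+4e^{\theta/2}n^2\big)\sum_{s>\zeta_k}\mu(s)e^{\theta s}.
\end{equation}
All derivatives of $H(s)=e^{\theta s}/(t-s)$ are positive on $s<t$. Let $G$ interpolate $H$ in the same way as in step $ii)$. Then $H-G=\Pi_k^2J$, where the divided difference $J(s)=H[\zeta_1,\zeta_1,\ldots,\zeta_k,\zeta_k,s]$ is positive and increasing on $s<t$. Newton's formula shows that $G\ge0$ on $[\zeta_k,t)$, so $\Pi_k^2J\le H$ there. By \eqref{gauss}, $\Theta=\sum_s\nu(s)G(s)$. With $V=\sum_s\nu(s)\Pi_k(s)^2$, it follows that
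\begin{equation}\label{err2}
\E_\mu[e^{\theta s}]-\Theta=\mu(t)e^{\theta t}+\sum_{s<t}\nu(s)\Pi_k(s)^2J(s)\le J(\zeta_k)\,V+\sum_{s>\zeta_k}\mu(s)e^{\theta s}.
\end{equation}

The polynomial $\Pi_k$ is orthogonal to $\Pi_{k-1}$ under $\nu$, that is, $\sum_s\nu(s)(s-\zeta_k)\Pi_{k-1}(s)^2=0$. Hence
\[
\sum_{s>\zeta_k}\nu(s)(s-\zeta_k)\Pi_{k-1}(s)^2=\frac12\sum_s\nu(s)\,|s-\zeta_k|\,\Pi_{k-1}(s)^2\ge\frac V{2n}.
\]
So some integer $s_0\in(\zeta_k,t-1]$ contributes at least $V/(2n^2)$ to the left side. Put $s_1=s_0+\frac12$. Since $(s_1-\zeta_k)^2\ge s_0-\zeta_k$ and $\Pi_{k-1}$ is positive and increasing beyond $\zeta_k$, we have $\nu(s_0)\Pi_k(s_1)^2\ge V/(2n^2)$. Therefore,
\[
J(\zeta_k)\,V\le J(s_1)\,V\le\frac{H(s_1)\,V}{\Pi_k(s_1)^2}\le2n^2\nu(s_0)H(s_1)\le4e^{\theta/2}n^2\mu(s_0)e^{\theta s_0}.
\]
Substituting into \eqref{err2} gives \eqref{err}.

\medskip
\noindent$iv)$ \emph{The tail is exponentially small.} Consecutive terms of the sequence $\mu(s)e^{\theta s}$ have ratio
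\[
\frac{e^\theta(t-s)^2}{(s+1)(n-2t+s+1)},
\]
which decreases in $s$. By \eqref{saddle}, for each $\epsilon>0$ the terms with $|s-\sigma n|>\epsilon n$ therefore carry an exponentially small fraction of the sum. In view of \eqref{err}, it suffices to prove that $\liminf\zeta_k/n>\sigma$.

Take $\theta'>\theta$, with corresponding values $\sigma'>\sigma$ and $g'$. By continuity, we can choose $\theta'$ so that $\gamma(1-\gamma)>g'^2$. For $f(s)=e^{\theta's/2}$,
\[
\frac{{\cal L}f(s)}{f(s)}=s(n-2t+s)\big(1-e^{-\theta'/2}\big)+(t-s)^2\big(1-e^{\theta'/2}\big).
\]
This is $O(n^2)$ everywhere, and by \eqref{saddle} it equals $n^2(g'^2+o(1))$ when $s/n\to\sigma'$. The normalized measure $f^2\mu$ concentrates at $s/n=\sigma'$. So, in $L^2(\mu)$,
\[
\|(n^{-2}{\cal L}-g'^2)f\|=o(\|f\|).
\]
The eigenvalues of $n^{-2}{\cal L}$ on $\phi_k,\ldots,\phi_t$ are at least $\gamma(1-\gamma)>g'^2$. Hence the projection $f_0$ of $f$ onto the polynomials of degree below $k$ satisfies $\|f-f_0\|=o(\|f\|)$. Applying \eqref{gauss} to $(\zeta_k-s)f_0(s)^2$, we obtain
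\[
0\le\E_\mu\big[(t-s)(\zeta_k-s)f_0^2\big]=n^2\|f\|^2\Big((\alpha-\sigma')\Big(\frac{\zeta_k}n-\sigma'\Big)+o(1)\Big).
\]
Since $\alpha>\sigma'$, we conclude that $\liminf\zeta_k/n\ge\sigma'>\sigma$.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{CCAH} L.-H. Chang, P.-N. Chen, F. Alajaji, and Y. S. Han, ``Decoder ties do not affect the error exponent of the memoryless binary symmetric channel,'' arXiv:2007.04080.

\bibitem{CCA} L.-H. Chang, P.-N. Chen, and F. Alajaji, ``On decoder ties for the binary symmetric channel with arbitrarily distributed input,'' arXiv:2303.08175, 2023.

\bibitem{Elias} P. Elias, ``Coding for noisy channels,'' \emph{IRE Conv. Rec.}, pt.~4, pp.~37--46, 1955.

\bibitem{Dob} R. L. Dobrushin, ``Asymptotic estimates of the probability of error for transmission of messages over a discrete memoryless communication channel with a symmetric transition probability matrix,'' \emph{Theory Probab. Appl.}, vol.~7, no.~3, pp.~270--300, 1962.

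\bibitem{Gal73} R. G. Gallager, ``The random coding bound is tight for the average code,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~2, pp.~244--246, 1973.

\bibitem{Honda} J. Honda, ``Exact asymptotics for the random coding error probability,'' arXiv:1506.03355, 2015.

\bibitem{Del} P. Delsarte, ``An algebraic approach to the association schemes of coding theory,'' \emph{Philips Res. Rep. Suppl.}, no.~10, 1973.

\bibitem{MRRW} R. J. McEliece, E. R. Rodemich, H. Rumsey, and L. R. Welch, ``New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, no.~2, pp.~157--166, 1977.

\bibitem{Lit} S. Litsyn, ``New upper bounds on error exponents,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~2, pp.~385--398, 1999.

\bibitem{CM} A. Cohen and N. Merhav, ``Lower bounds on the error probability of block codes based on improvements on de Caen's inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~2, pp.~290--310, 2004.

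\bibitem{BM} A. Barg and A. McGregor, ``Distance distribution of binary codes and the error probability of decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~12, pp.~4237--4246, 2005.

\bibitem{Bur} M. V. Burnashev, ``On the BSC reliability function: Expanding the region where it is known exactly,'' \emph{Probl. Inf. Transm.}, vol.~51, no.~4, pp.~307--325, 2015.

\bibitem{TZ} J.-P. Tillich and G. Z\'emor, ``Discrete isoperimetric inequalities and the probability of a decoding error,'' \emph{Combin. Probab. Comput.}, vol.~9, no.~5, pp.~465--479, 2000.

\bibitem{Lev} V. I. Levenshtein, ``Universal bounds for codes and designs,'' in \emph{Handbook of Coding Theory}, V. S. Pless and W. C. Huffman, Eds. Elsevier, 1998, pp.~499--648.

\bibitem{CK} H. Cohn and A. Kumar, ``Universally optimal distribution of points on spheres,'' \emph{J. Amer. Math. Soc.}, vol.~20, no.~1, pp.~99--148, 2007.

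\bibitem{BDHSS} P. Boyvalenkov, P. Dragnev, D. Hardin, E. Saff, and M. Stoyanova, ``Energy bounds for codes in polynomial metric spaces,'' \emph{Anal. Math. Phys.}, vol.~9, pp.~781--808, 2019.

\bibitem{AB} A. Ashikhmin and A. Barg, ``Binomial moments of the distance distribution: Bounds and applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~2, pp.~438--452, 1999.

\bibitem{Gal} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford Univ. Press, 2013.

\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. Amer. Math. Soc., 1975.

\end{thebibliography}

\end{document}
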